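# A Short Proof of the Moreau-Rockafellar Type Theorems for Benson (C, ε)-Proper Subdifferentials

Claude

*Autonomous unpublished manuscript*

Gutiérrez, Huerga, Jiménez and Novo proved two sum rules for the Benson $(C,\varepsilon)$-proper subdifferential of cone-convex mappings, each under its own regularity condition. Both rules also assume a solid polar cone, a subconvexlikeness property and a continuity qualification. We derive both, in their original generality, from one decomposition that needs only the weaker regularity condition. The simplification comes from the fact that, when the polar cone is solid, the error sets in that condition can be replaced by single vectors. The only tools used without proof are the separation theorems for convex sets and the Alaoglu-Bourbaki theorem.

*Keywords:* Vector optimization, Benson proper ε-subdifferential, strong ε-subdifferential, sum rule, regular subdifferentiability, weakly compact base

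*2020 Mathematics Subject Classification:* 90C29, 90C25, 90C48, 49J52

## 1. Introduction

In [7], Gutiérrez, Huerga, Jiménez and Novo obtained two Moreau-Rockafellar type theorems for the Benson $(C,\varepsilon)$-proper subdifferential, a notion they had introduced in [6]. Each theorem splits a proper subgradient of $f+g$ into a proper subgradient of $f$ and a strong subgradient of $g$. In [7, Theorem 6.10], $g$ is regular in the sense of El Maghri [4], and the error of the strong subgradient is a vector, as in Kutateladze [11]. In [7, Corollary 6.16], $g$ satisfies a weaker regularity condition and the error is a set. These results extend sum rules of El Maghri and Laghdir [4, 5]. Chain rules and sequential rules appeared later in [8, 9], but we know of no other proof of the two theorems in the generality of [7].

The purpose of this note is to give one short proof of both theorems. In [7] they are established separately. They rest on scalarization and invariance results from [6] and on the scalar ε-subdifferential sum rule. The second also needs a calculus of error sets (convex hulls, rescalings, equivalent forms of regularity), which is developed in Sections 3–5 of that paper and then applied in three separate cases.

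This calculus can be dispensed with. Both theorems assume that the polar of the ordering cone is solid, and so the ordering cone has a weakly compact base. As a result, the weaker regularity condition already produces an error vector (Lemma 3.2). Each proper subgradient of $f+g$ then has a decomposition, formula (10) below, from which both sum rules are read off.

Several ideas are borrowed. The general plan (scalarize, split, lift by regularity) is that of [4, 5, 7]. The link between solid polar cones and weakly compact bases is known (see Qiu [12]), as is the use of cone separation for proper efficiency (see Borwein [1]). Lemma 2.2 is the classical sandwich form of Fenchel duality (cf. [13]), and the end of the main proof uses a dilating cone in the manner of [2, 10]. Replacing an error set by a minimizer is the idea of [7, Proposition 5.9]. There the existence of minimizers is an additional hypothesis, checked in special cases such as reflexive spaces with a solid polar cone [7, Remark 5.5]. Our observation is that the required minimizers always exist under the hypotheses of the sum rules, so that one argument proves both.

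Section 2 contains the definitions and the sandwich lemma. Section 3 reduces error sets to error vectors. Section 4 proves the sum rules and deduces a formula for the gap between the proper and strong subdifferentials.

## 2. Preliminaries

We work in the setting of [7]. Thus $X$ is a real topological vector space, $Y$ is a real Hausdorff locally convex space, and $D\subset Y$ is a closed convex pointed cone with $D\ne\{0\}$. The dual $Y^*$ carries a locally convex topology whose dual is $Y$, and $\mathcal L(X,Y)$ is the space of continuous linear mappings. We write
$$D^+=\{\mu\in Y^*:\mu\ge0\text{ on }D\},\qquad D^{s+}=\{\mu\in Y^*:\mu>0\text{ on }D\setminus\{0\}\},$$
and $\operatorname{cone}M=\bigcup_{\alpha\ge0}\alpha M$. A base of $D$ is a convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $\operatorname{cone}\Theta=D$.

Three textbook facts are used (see [14, Section 1.1]).

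- In a topological vector space, a convex set with nonempty interior can be separated by a closed hyperplane from any nonempty convex set that misses this interior.
- In a locally convex space, a compact convex set and a closed convex set that are nonempty and disjoint can be strictly separated. In particular, closed convex sets are weakly closed.
- The polar in $Y$ of a neighbourhood of $0$ in $Y^*$ is weakly compact (Alaoglu-Bourbaki).

For a nonempty set $C\subset Y$, let $C(\varepsilon)=\varepsilon C$ if $\varepsilon>0$, and $C(0)=\operatorname{cone}C$. Put
$$\tau_C(\mu)=\inf_{y\in C}\langle\mu,y\rangle,\qquad C^{\tau+}=\{\mu\in Y^*:\tau_C(\mu)\ge0\},$$
and let $\mathcal F$ be the family of nonempty sets $C$ with $D^{s+}\cap C^{\tau+}\ne\emptyset$. Clearly $\tau_{M+N}=\tau_M+\tau_N$, and for every $\varepsilon\ge0$,
$$\tau_{C(\varepsilon)}(\mu)\ge0\iff\mu\in C^{\tau+},\quad\text{in which case }\ \tau_{C(\varepsilon)}(\mu)=\varepsilon\tau_C(\mu).\tag{1}$$
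For $\mu\in D^{s+}\cap C^{\tau+}$ we set
$$C^\tau_\mu=\{y\in Y:\langle\mu,y\rangle\ge\tau_C(\mu)\},$$
$$\Lambda_C(\mu)=\{C'\subset D: C'\text{ nonempty and convex},\ C'+D=C',\ \tau_{C'}(\mu)=\tau_C(\mu)\}.$$
Note that $\tau_{C^\tau_\mu}(\mu)=\tau_C(\mu)$.

Call a nonempty set $M\subset Y$ a *Benson set* if $\operatorname{cl}\operatorname{cone}M\cap(-D)=\{0\}$. An element of $Y^*$ that is nonnegative on $M$ is nonnegative on $\operatorname{cl}\operatorname{cone}M$, so
$$\mu\in D^{s+},\ \tau_M(\mu)\ge0\quad\Longrightarrow\quad M\text{ is a Benson set}.\tag{2}$$

Let $\overline Y=Y\cup\{+\infty_Y\}$. For $h:X\to\overline Y$ we put $\operatorname{dom}h=h^{-1}(Y)$, and for $\mu\in D^{s+}$ we let $\mu\circ h=+\infty$ outside $\operatorname{dom}h$. The mapping $h$ is $D$-convex if $\{(x,y):x\in\operatorname{dom}h,\ y\in h(x)+D\}$ is convex, and then each such $\mu\circ h$ is convex. It is star $D$-continuous at $\bar x\in\operatorname{dom}h$ if each such $\mu\circ h$ is continuous at $\bar x$.

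A reference point $x_0$ is fixed throughout. If $x_0\in\operatorname{dom}h$ and $T\in\mathcal L(X,Y)$, consider the set of remainders
$$R(h,T)=\{h(x)-h(x_0)-T(x-x_0):x\in\operatorname{dom}h\}.$$
It contains $0$, and
$$R(f+g,A+B)\subset R(f,A)+R(g,B).\tag{3}$$
For a scalar function $\psi$ finite at $x_0$ and $\delta\ge0$, the Brøndsted-Rockafellar subdifferential [3] is
$$\partial_\delta\psi(x_0)=\{x^*\in X^*:\psi(x)-\psi(x_0)\ge\langle x^*,x-x_0\rangle-\delta,\ \forall\,x\in X\}.$$
In this notation, the subdifferentials of [7] read as follows.

**Definition 2.1.** Let $h:X\to\overline Y$, $x_0\in\operatorname{dom}h$ and $\varepsilon\ge0$. For $C\in\mathcal F$ and $\emptyset\neq C'\subset D$, the Benson proper subdifferential and the strong subdifferential are, respectively,
$$\partial^{\mathrm{Be}}_{C,\varepsilon}h(x_0)=\{T\in\mathcal L(X,Y):R(h,T)+C(\varepsilon)\text{ is a Benson set}\},$$
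$$\partial^{\mathrm s}_{C',\varepsilon}h(x_0)=\{T\in\mathcal L(X,Y):R(h,T)+C'(\varepsilon)\subset D\}.$$
For $\mu\in D^{s+}\cap C^{\tau+}$, the set $\Gamma_{C,\varepsilon}h(x_0)(\mu)$ consists of those $T$ with $\mu\circ T\in\partial_{\varepsilon\tau_C(\mu)}(\mu\circ h)(x_0)$. Equivalently,
$$\Gamma_{C,\varepsilon}h(x_0)(\mu)=\{T\in\mathcal L(X,Y):\tau_{R(h,T)}(\mu)\ge-\varepsilon\tau_C(\mu)\}.$$

The next lemma is classical, and we include its usual proof.

**Lemma 2.2.** *Let $\varphi,\psi:X\to\mathbb R\cup\{+\infty\}$ be convex, with $\varphi+\psi\ge0$. Suppose that one of them is continuous at a point $\bar x$ where both are finite. Then $-\varphi\le a\le\psi$ for some continuous affine function $a$.*

**Proof.** By symmetry we may suppose that $\psi$ is continuous at $\bar x$. The convex set $E=\{(x,t):t\ge\psi(x)\}$ has nonempty interior, and this interior misses the convex set $H=\{(x,t):t\le-\varphi(x)\}$. Hence there are $(u^*,s)\in(X^*\times\mathbb R)\setminus\{0\}$ and $r\in\mathbb R$ such that $\langle u^*,x\rangle+st$ is at least $r$ on $E$ and at most $r$ on $H$. Letting $t\to+\infty$ gives $s\ge0$. If $s=0$, then $\bar x$ minimizes $u^*$ over its neighbourhood $\operatorname{dom}\psi$, so $u^*=0$, which is impossible. Thus $s>0$, and we take $a=(r-u^*)/s$. □

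## 3. Regularity condition

Let $g:X\to\overline Y$, $x_0\in\operatorname{dom}g$, $C\in\mathcal F$ and $\delta>0$. Following [7, Definition 5.1], $g$ is *regularly $(C,\delta)$-subdifferentiable* at $x_0$ if
$$\partial_\delta(\mu\circ g)(x_0)=\bigcup_{\substack{C'\subset D\\ \tau_{C'}(\mu)=1}}\mu\circ\partial^{\mathrm s}_{C',\delta}g(x_0)\quad\text{for all }\mu\in D^{s+}\text{ with }\tau_C(\mu)>0.\tag{4}$$
Following [4], $g$ is *$p$-regularly $\delta$-subdifferentiable* at $x_0$ if
$$\partial_\delta(\mu\circ g)(x_0)=\bigcup_{\substack{q\in D\\ \langle\mu,q\rangle=\delta}}\mu\circ\partial^{\mathrm s}_{\{q\},1}g(x_0)\quad\text{for all }\mu\in D^{s+}.\tag{5}$$
For $\delta=0$, both conditions mean that
$$\partial_0(\mu\circ g)(x_0)=\mu\circ\partial^{\mathrm s}_{\{0\},1}g(x_0)\quad\text{for all }\mu\in D^{s+}.\tag{6}$$
The inclusion "$\supset$" in (4) always holds, as one sees by applying $\mu$ to $R(g,B)+\delta C'\subset D$. Therefore (5) implies (4), with $C'=\{q/\delta\}$.

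The solidness of $D^+$ enters only through the following lemma.

**Lemma 3.1.** *Suppose that $\operatorname{int}D^+\ne\emptyset$.*

*(a) If $M$ is a Benson set and $\operatorname{cl}\operatorname{cone}M$ is convex, then $\tau_M(\mu)\ge0$ for some $\mu\in D^{s+}$.*

*(b) Each $\mu\in D^{s+}$ attains its infimum on every nonempty weakly closed subset of $D$.*

**Proof.** Take $\nu\in Y^*$ and a symmetric neighbourhood $U$ of $0$ with $\nu+U\subset D^+$. Then
$$|\langle u,d\rangle|\le\langle\nu,d\rangle,\qquad\forall\,u\in U,\ \forall\,d\in D.$$
Since $U$ is absorbing and $Y^*$ separates points, $\nu\in D^{s+}$. So $\Theta=\{d\in D:\langle\nu,d\rangle=1\}$ is a base of $D$. It is weakly closed and lies in the polar of $U$, hence it is weakly compact.

(a) In the weak topology, strictly separate the closed convex cone $K=\operatorname{cl}\operatorname{cone}M$ from $-\Theta$. This gives $\mu\in Y^*$ with $\max_{-\Theta}\mu<\inf_K\mu$. As $K$ is a cone, the infimum is $0$. Thus $\mu\ge0$ on $M$ and $\mu>0$ on $\Theta$.

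(b) The number $m=\min_\Theta\mu$ is positive. For $r\ge0$, the weakly closed set $\{d\in D:\langle\mu,d\rangle\le r\}$ lies in $[0,r/m]\Theta$, so it is weakly compact. The claim follows because $\mu$ is weakly continuous. □

We can now replace the error sets in (4) by vectors.

**Lemma 3.2.** *Suppose that $\operatorname{int}D^+\ne\emptyset$, $\delta\ge0$ and $g$ is regularly $(C,\delta)$-subdifferentiable at $x_0$. Let $\mu\in D^{s+}$, with $\tau_C(\mu)>0$ if $\delta>0$. Then for each $x^*\in\partial_\delta(\mu\circ g)(x_0)$ there are $B\in\mathcal L(X,Y)$ and $e\in D$ such that*
$$\mu\circ B=x^*,\qquad\langle\mu,e\rangle=1,\qquad R(g,B)+\delta e\subset D.$$

**Proof.** If $\delta=0$, use (6) and any $e\in D$ with $\langle\mu,e\rangle=1$. If $\delta>0$, then (4) gives $B$ and $C'\subset D$ with $\mu\circ B=x^*$, $\tau_{C'}(\mu)=1$ and $R(g,B)+\delta C'\subset D$. Since $D$ is weakly closed, the weak closure of $C'$ has the same properties. By Lemma 3.1(b), it contains a point $e$ with $\langle\mu,e\rangle=1$. □

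## 4. Moreau-Rockafellar type theorems

**Theorem 4.1.** *Suppose that $\operatorname{int}D^+\ne\emptyset$. Let $\varepsilon\ge0$, $C\in\mathcal F$, $f,g:X\to\overline Y$ and $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$ satisfy the following conditions.*

- (SC) *The set $\operatorname{cl}\operatorname{cone}(R(f+g,T)+C(\varepsilon))$ is convex for every $T\in\mathcal L(X,Y)$.*
- (RC) *$g$ is regularly $(C,\delta)$-subdifferentiable at $x_0$ for every $\delta\ge0$.*
- (QC) *$f$ and $g$ are $D$-convex, and one of them is star $D$-continuous at some point of $\operatorname{dom}f\cap\operatorname{dom}g$.*

*Then*
$$\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{\substack{\mu\in D^{s+}\cap C^{\tau+}\\ \varepsilon_1,\varepsilon_2\ge0,\ \varepsilon_1+\varepsilon_2\le\varepsilon}}\ \bigcup_{C_2\in\Lambda_C(\mu)}\big\{\Gamma_{C^\tau_\mu,\varepsilon_1}f(x_0)(\mu)+\partial^{\mathrm s}_{C_2,\varepsilon_2}g(x_0)\big\},\tag{7}$$
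*and the union may be restricted to $\varepsilon_1+\varepsilon_2=\varepsilon$. Moreover,*
$$\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)\subset\bigcup_{\mu\in D^{s+}\cap C^{\tau+}}\ \bigcup_{\substack{(C_1,q)\in\mathcal F\times D\\ C(\varepsilon)=C_1+q,\ \tau_{C_1}(\mu)\ge0}}\big\{\partial^{\mathrm{Be}}_{C_1,1}f(x_0)+\partial^{\mathrm s}_{\{q\},1}g(x_0)\big\}.\tag{8}$$
*If, in addition, $C+D=C$ or $D$ has a compact base, then*
$$\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{\substack{(C_1,q)\in\mathcal F\times D\\ C(\varepsilon)=C_1+q}}\big\{\partial^{\mathrm{Be}}_{C_1,1}f(x_0)+\partial^{\mathrm s}_{\{q\},1}g(x_0)\big\}.\tag{9}$$

**Proof.** *Step 1: the decomposition.* Let $T\in\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)$. By (SC) and Lemma 3.1(a), some $\mu\in D^{s+}$ is nonnegative on $R(f+g,T)+C(\varepsilon)$. Since $0\in R(f+g,T)$, statement (1) gives $\rho:=\tau_C(\mu)\ge0$ and $\tau_{C(\varepsilon)}(\mu)=\varepsilon\rho$. Hence the convex functions
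$$\varphi(x)=\langle\mu,f(x)-f(x_0)-T(x-x_0)\rangle+\varepsilon\rho,\qquad\psi(x)=\langle\mu,g(x)-g(x_0)\rangle$$
have a nonnegative sum. By (QC) and Lemma 2.2, there are $x^*\in X^*$ and $\delta\in\mathbb R$ with
$$-\varphi(x)\le\langle x^*,x-x_0\rangle-\delta\le\psi(x),\qquad\forall\,x\in X.$$
Taking $x=x_0$ gives $0\le\delta\le\varepsilon\rho$. In particular, $\rho>0$ if $\delta>0$.

The right-hand inequality says that $x^*\in\partial_\delta(\mu\circ g)(x_0)$. Take $B$ and $e$ from Lemma 3.2, so that $\mu\circ B=x^*$, $e\in D$ and $\langle\mu,e\rangle=1$, and put $A=T-B$. The left-hand inequality and the choice of $B$ give
$$T=A+B,\qquad\tau_{R(f,A)}(\mu)\ge\delta-\varepsilon\rho,\qquad R(g,B)+\delta e\subset D.\tag{10}$$

*Step 2: the inclusions "$\subset$".* For (7), choose $\varepsilon_2\in[0,\varepsilon]$ with $\varepsilon_2\rho=\delta$, and put
$$\varepsilon_1=\varepsilon-\varepsilon_2,\qquad C_2=\rho e+D\in\Lambda_C(\mu).$$
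Then $\delta-\varepsilon\rho=-\varepsilon_1\rho$ and $C_2(\varepsilon_2)\subset\delta e+D$ (for $\varepsilon_2=0$ the latter reads $\operatorname{cone}C_2\subset D$). So (10) yields $A\in\Gamma_{C^\tau_\mu,\varepsilon_1}f(x_0)(\mu)$ and $B\in\partial^{\mathrm s}_{C_2,\varepsilon_2}g(x_0)$.

For (8) and (9), put
$$q=\delta e,\qquad C_1=C(\varepsilon)-q.$$
Then $\tau_{C_1}(\mu)=\varepsilon\rho-\delta\ge0$, so $C_1\in\mathcal F$. By (10), $B\in\partial^{\mathrm s}_{\{q\},1}g(x_0)$ and $\mu\ge0$ on $R(f,A)+C_1$. By (2), $A\in\partial^{\mathrm{Be}}_{C_1,1}f(x_0)$.

*Step 3: the inclusion "$\supset$" in (7).* Let $\mu,\varepsilon_1,\varepsilon_2,C_2$ be as in (7), let $A\in\Gamma_{C^\tau_\mu,\varepsilon_1}f(x_0)(\mu)$ and $B\in\partial^{\mathrm s}_{C_2,\varepsilon_2}g(x_0)$, and put $\rho=\tau_C(\mu)$. By Definition 2.1 and (1), the functional $\mu$ is at least $-\varepsilon_1\rho$ on $R(f,A)$, at least $-\varepsilon_2\rho$ on $R(g,B)$, and at least $\varepsilon\rho$ on $C(\varepsilon)$. By (3) it is nonnegative on $R(f+g,A+B)+C(\varepsilon)$, which is therefore a Benson set by (2).

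*Step 4: the inclusion "$\supset$" in (9).* Let $(C_1,q)$ be as in (9), $A\in\partial^{\mathrm{Be}}_{C_1,1}f(x_0)$ and $B\in\partial^{\mathrm s}_{\{q\},1}g(x_0)$. Then $M=R(f,A)+C_1$ is a Benson set, and by (3),
$$R(f+g,A+B)+C(\varepsilon)\subset M+R(g,B)+q\subset M+D.$$
It remains to show that $M+D$ is a Benson set.

Suppose that $C+D=C$. Then $\alpha C+D=\alpha C$ for all $\alpha>0$, and letting $\alpha\downarrow0$ shows that $D\subset\operatorname{cl}\operatorname{cone}C$. Hence $C(\varepsilon)+D\subset\operatorname{cl}C(\varepsilon)$ for every $\varepsilon\ge0$. Adding $R(f,A)-q$ gives $M+D\subset\operatorname{cl}M$, which suffices.

Suppose that $D$ has a compact base $\Theta$. As $-\Theta$ misses the closed cone $K=\operatorname{cl}\operatorname{cone}M$, so does $V-\Theta$ for some open convex neighbourhood $V$ of $0$. The open set $W=\bigcup_{t>0}t(V-\Theta)$ misses $K$, contains $-D\setminus\{0\}$, and is closed under addition because $V-\Theta$ is convex. Thus $W-D\subset W$, and so $W$ misses $K+D$. Being open, $W$ also misses $\operatorname{cl}(K+D)\supset\operatorname{cl}\operatorname{cone}(M+D)$. Hence $M+D$ is a Benson set. □

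**Remark 4.2.** Theorem 4.1 contains both sum rules of [7]. Condition (SC) is, by definition, the nearly $(C,\varepsilon)$-subconvexlikeness on $X$ of $(f+g-T)-(f+g-T)(x_0)$ assumed there, and (QC) is the same qualification condition.

(a) Formula (7) is [7, Corollary 6.16]. Its version with $\varepsilon_1+\varepsilon_2=\varepsilon$ gives [7, Theorem 6.14], since $\Gamma_{C_1,\varepsilon_1}f(x_0)(\mu)$ depends on $C_1$ only through $\tau_{C_1}(\mu)$. Step 2 shows in addition that $C_2$ can always be taken to be a translate of $D$.

(b) Formulas (8) and (9) are the conclusions of [7, Theorem 6.10]. That theorem assumes $p$-regular $\delta$-subdifferentiability of $g$ for all $\delta\ge0$, which implies (RC).

(c) Steps 3 and 4 use neither the solidness of $D^+$ nor (SC), (RC) or (QC).

The decomposition (10) also describes the gap between the proper and strong subdifferentials. For $\mu\in D^{s+}$, let $\mathrm K(\mu)=\{A\in\mathcal L(X,Y):\mu\circ A=0\}$.

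**Corollary 4.3.** *Suppose that $\operatorname{int}D^+\ne\emptyset$. Let $\varepsilon\ge0$ and $C\in\mathcal F$, let $g:X\to\overline Y$ be $D$-convex with $x_0\in\operatorname{dom}g$, and assume* (SC) *with $f\equiv0$ and* (RC). *Then*
$$\partial^{\mathrm{Be}}_{C,\varepsilon}g(x_0)=\bigcup_{\mu\in D^{s+}\cap C^{\tau+}}\ \bigcup_{\substack{q\in D\\ \langle\mu,q\rangle\le\varepsilon\tau_C(\mu)}}\big\{\mathrm K(\mu)+\partial^{\mathrm s}_{\{q\},1}g(x_0)\big\}.$$

**Proof.** Condition (QC) holds for $f\equiv0$. In (10), $\mu$ is then bounded below on the subspace $R(0,A)=A(X)$, so $A\in\mathrm K(\mu)$. This proves "$\subset$", with $q=\delta e$.

Conversely, let $\mu$ and $q$ be as in the union, $A\in\mathrm K(\mu)$ and $B\in\partial^{\mathrm s}_{\{q\},1}g(x_0)$. Then
$$\tau_{R(g,A+B)}(\mu)=\tau_{R(g,B)}(\mu)\ge-\langle\mu,q\rangle\ge-\varepsilon\tau_C(\mu),$$
and (1) and (2) give $A+B\in\partial^{\mathrm{Be}}_{C,\varepsilon}g(x_0)$. □

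The corresponding formula in [7, Theorem 6.18(b)] is proved under three further assumptions: $g$ is $p$-regular, $C$ is convex, and either $C+D=C$ or $D$ has a compact base.
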